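# The Exact Worst-Case Limit of Self-Expression in One-Shot Federated Subspace Clustering over High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the one-shot federated scheme Fed-SC, a device represents each $d$-dimensional local subspace by one uniformly random unit vector. A subspace must then be held by $d+1$ devices before one uploaded vector can be expressed through the others. We determine how far other sampling rules can lower this number. We allow any rule under which devices sample independently and their vectors approach the subspace as the Gaussian noise in the local data vanishes. Performance is measured on the worst subspace in the same limit. When the ambient dimension is large enough in terms of $d$, the optimum is exactly $r(d)+1$ devices, for an explicit arithmetic function with $d/2<r(d)\le d$. For odd $d$ it equals $(d+1)/2$. Uniform sampling is optimal exactly when $d$ is $1$, $2p^a$ or $4p^a$, with $p$ prime and $a\ge0$. The proof determines, for every $d$, the multiplicity of the top eigenvalue that a continuous field of quadratic forms on a large Grassmannian cannot avoid. Neither the optimal rule nor the required ambient dimension is explicit.**

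***Index Terms*—Federated clustering, subspace clustering, lower bounds, topological Dvoretzky problem**

## I. Introduction

Federated clustering groups data that remain on client devices, using only short summaries sent to a server. For data near a union of $d$-dimensional subspaces of $\mathbb R^n$, Xie et al. [1] proposed the one-shot scheme Fed-SC. Each device clusters its own points and uploads one unit vector from each local subspace. The server then runs sparse subspace clustering (SSC) or thresholding-based subspace clustering (TSC) on these vectors.

Any vector of the local subspace could be uploaded [1, Eq. (4)], and Fed-SC draws it uniformly [1, Eq. (5)]. This choice has a cost. SSC writes each vector as a combination of others, which takes $d$ further uniform samples. Accordingly, [1, Theorem 1] applies only when more than $d+1$ devices hold each subspace.

It looks easy to do better. If every device uploaded the normalized projection of a fixed vector onto its subspace, two devices would already agree. However, this rule fails on subspaces nearly orthogonal to the fixed vector, where noise decides the output. We ask what can be achieved on all subspaces at once.

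The answer depends on the prime factorization of $d$. Let $2^v$ be the largest power of two dividing $d$. Let $q$ be the largest odd prime power dividing $d$, with $q=1$ if there is none. Define

$$
r(d)=\begin{cases}(d+1)/2, & d\text{ odd},\\[2pt] \max\{(d+2^v)/2,\ \min(d,4q)\}, & d\text{ even}.\end{cases}\tag{1}
$$

**TABLE I.** Some values of $r(d)$

| $d$ | 3 | 4 | 5 | 6 | 12 | 24 | 30 | 60 | 100 | 101 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r(d)$ | 2 | 4 | 3 | 6 | 12 | 16 | 20 | 32 | 100 | 51 |

Our contributions are the following.

- For large $n$, every continuous choice of a quadratic form on each $d$-dimensional subspace of $\mathbb R^n$ has top eigenvalue of multiplicity at least $r(d)$ somewhere. For every $n$, we prove that there is a choice whose multiplicity never exceeds $r(d)$.
- For large $n$ and vanishing noise, $r(d)+1$ devices per subspace are necessary and sufficient for worst-case self-expression, among independent sampling rules whose outputs approach the subspace.
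- With that many devices and correct local clusters, a brute-force server clusters quantitatively independent subspaces exactly, with probability tending to one as the noise vanishes.

The lower bound concerns self-expression, on which SSC rests. It does not cover shared randomness, or servers that decode information hidden in the uploaded coordinates.

Section II discusses earlier work, and Section III formulates the problem. Section IV gives the sampling scheme. Section V states and proves the theorems, and Section VI concludes.

## II. Related Work

### A. Centralized and Federated Subspace Clustering

SSC [2] and TSC [4] have guarantees for points drawn uniformly from fixed subspaces [3], [4]. In centralized clustering, this distribution is an assumption on the data. Fed-SC [1], which follows the one-shot $k$-means method of [5], makes it a design choice. We optimize over that choice. Our server uses a simplified form of the coding-length objective of Ma et al. [6].

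### B. Fields of Quadratic Forms

The topological Dvoretzky problem asks whether every continuous field of convex bodies on a large Grassmannian contains a nearly round one [8]. The result closest to ours is by Dol'nikov and Karasev [7, Theorem 2]: for $d=2p^a$, every field of quadratic forms is scalar somewhere.

For odd $d\ge3$ this fails, by constructions going back to Floyd and to Hsiang and Hsiang (see [7, Section 1] and [8]). Those constructions give multiplicity at most $d-1$. Avvakumov and Kudrya [9] obtained analogous constructions for symmetric groups. Apart from $d=2p^a$ and $d\le3$, we know of no dimension for which the optimal multiplicity was previously determined.

Our construction follows the prime-by-prime method of Jackowski, McClure and Oliver [10]. Lemma 5 adapts the analysis of radical subgroups by Alperin and Fong [13]. The cycle in Lemma 3 is the chessboard cycle familiar from the colored Tverberg problem [17].

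## III. Preliminaries and Problem Formulation

### A. Sampling Schemes

Write $\mathrm{Gr}(n,d)$ for the space of $d$-dimensional subspaces of $\mathbb R^n$, and $\Pi_S$ for the orthogonal projection onto $S$. We assume that local clustering is correct. A device holding $S$ sees a fixed number $N'\ge d$ of independent points with law $\mathcal N(0,\Pi_S+\sigma^2I)$.

A *sampling scheme* specifies, for each device $z$ and each $\sigma>0$, a measurable randomized rule that turns these points into a unit vector $\theta_z$. Data and random choices are independent across devices and local clusters. The scheme is *consistent* if, for each $z$,

$$\sup_S\mathbb E\,\mathrm{dist}(\theta_z,S)^2\to0\qquad(\sigma\to0).$$

Suppose that $Z\ge2$ devices hold $S$, and let $V=\mathrm{span}(\theta_2,\dots,\theta_Z)$. The *self-expression* of the scheme is

$$\mathcal E=\liminf_{\sigma\to0}\ \inf_S\ \mathbb E\|\Pi_V\theta_1\|^2 .$$

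Thus $\mathcal E=1$ means that $\theta_1$ can be reconstructed from its own cluster with vanishing error.

*Remark 1.* Suppose that a sample $u$ from another subspace satisfies $|\langle u,\theta_1\rangle|>\|\Pi_V\theta_1\|$. Then TSC makes a false connection at $\theta_1$. So does every nonzero solution of the Lasso program $\min_c\frac\lambda2\|\theta_1-\Theta c\|^2+\|c\|_1$, where $\Theta$ contains the other samples.

Indeed, let $c\neq0$ be optimal and supported on the correct cluster, and put $y=\Theta c$. Optimality gives $\lambda\langle\theta_1-y,y\rangle=\|c\|_1\ge\|y\|$. Hence $1/\lambda+\|y\|\le\|\Pi_V\theta_1\|$. Optimality also gives $|\langle u,\theta_1\rangle|\le1/\lambda+\|y\|$, a contradiction.

**Research problem.** Find the largest $\mathcal E$ over consistent schemes, and the least $Z$ for which it equals one.

### B. Fields

A *field* assigns to each $S\in\mathrm{Gr}(n,d)$ a symmetric operator $\rho(S)$ on $S$, continuously in $S$. We extend $\rho(S)$ by zero on $S^\perp$. A *density field* is positive semidefinite and has trace one everywhere.

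Let $r(n,d)$ be the least $r$ for which some density field has rank at most $r$ everywhere. By restriction, $r(n,d)$ is nondecreasing in $n$. It is at most $d$, so it is eventually constant.

## IV. Low-Rank Federated Sampling

Fix a density field $\rho$ of rank at most $r(n,d)$, known to all devices. For a tolerance $\tau>0$, put $g(M)=\log\det(I+\tau^{-2}M^TM)$.

**Algorithm 1** Low-rank federated sampling

1. For each local cluster, the device computes the top $d$-dimensional singular subspace $\hat S$ of its points.
2. It draws $\alpha\sim\mathcal N(0,I_n)$ and uploads $\theta=\rho(\hat S)^{1/2}\alpha/\|\rho(\hat S)^{1/2}\alpha\|$.
3. Given the number $L$ of subspaces, the server splits the samples into $L$ nonempty groups $\Theta_1,\dots,\Theta_L$ minimizing $\sum_\ell g(\Theta_\ell)$, and returns the labels.

The communication is the same as in Fed-SC. The field $\rho(S)=\Pi_S/d$ recovers its sampling rule.

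## V. Theoretical Guarantees

### A. Definitions and Cited Results

Let $X_r$ be the space of positive semidefinite $d\times d$ matrices of trace one and rank at most $r$. The group $G=O(d)$ acts on it by conjugation. Density fields of rank at most $r$ are the sections over $\mathrm{Gr}(n,d)$ of the bundle $EG\times_GX_r\to BG$.

We write $\Sigma_m$ for the symmetric group and $\mathrm{std}_m$ for its standard rational representation. A hat denotes Bousfield–Kan $p$-completion [18].

**Definition 1** (Subgroups). A $p$-subgroup $R$ of a finite group is *radical* if $N(R)/R$ has no nontrivial normal $p$-subgroup. A compact Lie group is *$p$-toral* if its identity component is a torus of $p$-power index. A $p$-toral subgroup $P$ of a compact Lie group is *$p$-stubborn* if $N(P)/P$ is finite and has no nontrivial normal $p$-subgroup.

**Definition 2** (Base). A *base* of a permutation group is a set whose pointwise stabilizer is trivial.

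We use the following published results.

**(F1)** *Generalized Sullivan conjecture* [14], [15]. If a finite $p$-group $P$ acts on a finite simplicial set $X$, then $\widehat{X^P}\to\mathrm{Map}_P(EP,\hat X)$ is a weak equivalence.

**(F2)** [16]. The matching complex on $m$ points has the sets of disjoint pairs as its faces. Its reduced rational homology contains only irreducible $\Sigma_m$-modules indexed by self-conjugate partitions. In particular, $\bigwedge^i\mathrm{std}_m$ can occur only if $m=2i+1$.

**(F3)** [10]. For a compact Lie group $G$, the category $\mathcal R_p$ of orbits $G/P$ with $P$ $p$-stubborn is equivalent to a finite category. The map $\mathrm{hocolim}_{\mathcal R_p}EG/P\to BG$ is a mod $p$ homology equivalence.

The groups $\Lambda^k(\Gamma;M)$ of [10], defined for finite $\Gamma$ and $\mathbb F_p\Gamma$-modules $M$, have two properties.

- Let $F$ be a contravariant functor from $\mathcal R_p$ to $\mathbb F_p$-modules. If $\Lambda^k(N(P)/P;F(P))=0$ for all $P$, then $\lim^kF=0$.
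- Suppose that $K\trianglelefteq\Gamma$ acts trivially on $M$. Then $\Lambda^*(\Gamma;M)$ vanishes if $p$ divides $|K|$, and equals $\Lambda^*(\Gamma/K;M)$ otherwise.

**(F4)** [11]. A $p$-stubborn subgroup of $O(d)$ is a direct product, acting factorwise on pairwise nonisomorphic irreducible summands of $\mathbb R^d$. For $p=2$ their dimensions are powers of two. For odd $p$ they have the form $2p^c$, apart from one fixed line when $d$ is odd.

**(F5)** [12, Lemma III.5.27]. Let $M$ be a finite $\mathbb F_p\Gamma$-module with $\Lambda^k(\Gamma;M)\ne0$, where $k\ge1$. Then $M$ contains a copy of $\mathbb F_p[R_k]$ for some *radical chain* $1=R_0<\dots<R_k$. This means that, with $\Gamma_0=\Gamma$ and $\Gamma_i=N_{\Gamma_{i-1}}(R_i)$, each $R_i$ is radical in $\Gamma_{i-1}$ and $R_k$ is Sylow in $\Gamma_{k-1}$.

### B. Main Theorems

**Theorem 1** (Optimal rank). *For every $d\ge1$ and $n\ge d$, we have $r(n,d)\le r(d)$. There is an $n_0(d)$ such that equality holds for all $n\ge n_0(d)$.*

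**Theorem 2** (Optimal self-expression). *For all $n\ge d$ and $Z\ge2$, every consistent scheme satisfies*

$$\mathcal E\le\min\Big\{1,\frac{Z-1}{r(n,d)}\Big\}.$$

*The sampling rule of Algorithm 1 attains this bound. Uniform sampling has $\mathcal E=\min\{1,(Z-1)/d\}$.*

For large $n$, self-expression therefore needs exactly $r(d)+1$ devices. Since $r(d)>d/2$, no consistent rule doubles the self-expression of uniform sampling. Odd dimensions approach that factor.

**Corollary 1.** *For $n\ge n_0(d)$, the following are equivalent.*

1. *Uniform sampling maximizes $\mathcal E$ among consistent schemes for every $Z$.*
2. *Every field on $\mathrm{Gr}(n,d)$ is scalar on some subspace.*
3. *$d$ is $1$, $2p^a$ or $4p^a$, with $p$ prime and $a\ge0$.*

The smaller number of devices also suffices for clustering. Call subspaces $S_1,\dots,S_L$ *$\kappa$-independent* if $\|\sum_\ell x_\ell\|^2\ge\kappa^2\sum_\ell\|x_\ell\|^2$ whenever $x_\ell\in S_\ell$.

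**Theorem 3** (Exact clustering). *Fix $n,d,L$, a constant $\kappa>0$, and the numbers $Z_\ell\ge r(n,d)+1$ of devices holding each subspace. For a suitable $\tau=\tau(\sigma)$, Algorithm 1 returns the true partition with probability tending to one as $\sigma\to0$, uniformly over $\kappa$-independent subspaces.*

### C. Proof of Main Theorems

The proof has three parts.

1. Lemma 1 relates rank to multiplicity. We then prove Theorems 2 and 3.
2. Lemmas 2–4 give the lower bound in Theorem 1.
3. Lemmas 5–7 give the matching field.

**Lemma 1.** *Every field has top eigenvalue of multiplicity at least $r(n,d)$ on some subspace. No larger integer has this property.*

*Proof.* Order the eigenvalues on $S$ decreasingly. Suppose that the top multiplicity is everywhere at most $s<d$. Then the positive part of $\rho(S)-\lambda_{s+1}(S)\Pi_S$ is continuous, nonzero and of rank at most $s$. Normalizing its trace gives $r(n,d)\le s$. Conversely, the top multiplicity of a density field is at most its rank. □

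*Proof of Theorem 2.* Put $r=r(n,d)$ and fix $\sigma>0$. The law of the local data is continuous in $S$ in total variation. Hence $B(S)=\Pi_S\mathbb E[\theta_1\theta_1^T]\Pi_S$ is a field, even when the rule is discontinuous. It is positive semidefinite with trace at most one.

By Lemma 1, some $S$ has $\|B(S)\|\le1/r$. Since $V$ is independent of $\theta_1$,

$$\big(\mathbb E\|\Pi_V\theta_1\|^2\big)^{1/2}\le\big(\mathbb E\,\mathrm{tr}\,\Pi_VB(S)\big)^{1/2}+\big(\mathbb E\,\mathrm{dist}(\theta_1,S)^2\big)^{1/2}\le\sqrt{\tfrac{Z-1}{r}}+o(1).$$

For attainment, first take $\hat S=S$. Let $\lambda_1\ge\dots\ge\lambda_s$ be the positive eigenvalues of $\rho(S)$, so $s\le r$. By sign symmetry, the expected projection onto the span of $j$ samples is diagonal in the eigenbasis. Call its entries $h^{(j)}_i$. They sum to $\min(j,s)$, and all equal one if $j\ge s$. For $j<s$,

$$h_i^{(j)}=\mathbb E\Big[\lambda_i\gamma_i^T\Big(\sum_l\lambda_l\gamma_l\gamma_l^T\Big)^{-1}\gamma_i\Big],$$

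with independent standard Gaussians $\gamma_l\in\mathbb R^j$. The integrand is nondecreasing in $\lambda_i$ and nonincreasing in the other $\lambda_l$. So $h_i^{(j)}$ is nonincreasing in $i$. Chebyshev's sum inequality gives

$$\mathbb E\|\Pi_V\theta_1\|^2=\sum_ih_i^{(1)}h_i^{(Z-1)}\ge\frac{\min(Z-1,s)}s\ge\min\Big\{1,\frac{Z-1}r\Big\}.$$

As $\sigma\to0$, the distance between $\hat S$ and $S$ tends to zero in probability, uniformly in $S$. Thus the scheme is consistent. Along any convergent sequence of subspaces, its samples converge in law to the noiseless samples. The function $\|\Pi_V\theta_1\|^2$ is lower semicontinuous in the samples, so compactness of the Grassmannian carries the bound over to $\mathcal E$.

For uniform sampling, $B(S)$ is scalar on $S$ by symmetry, and both arguments apply with $d$ in place of $r$. □

*Proof of Theorem 3.* For a sample from $S_\ell$, let $y=\rho(S_\ell)^{1/2}\alpha$, with the same $\alpha$ as in the algorithm. By uniform continuity, we may let $\tau\to0$ so slowly that every sample is within $\tau$ of its $y/\|y\|$ with probability tending to one. Below, $O_P(1)$ means bounded in probability, uniformly in $\sigma$ and in the subspaces.

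The value $g(M)$ changes by $O(1)$ if $M$ is perturbed by $O(\tau)$, or if its singular values change by bounded factors. The norms $\|y\|$ and their inverses are $O_P(1)$. By $\kappa$-independence, the cost of any group is therefore $\sum_\ell g(Y_\ell)+O_P(1)$, where $Y_\ell$ collects the group's vectors $y$ from $S_\ell$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho(S_\ell)$, continued by zeros, and put $a_i=\log\max(1,\lambda_i/\tau^2)$. Expand the determinant by Cauchy–Binet. All the Gaussian minors and their inverses are $O_P(1)$. If $Y_\ell$ has $j$ columns, this gives

$$g(Y_\ell)=a_1+\dots+a_j+O_P(1).$$

The $a_i$ are nonincreasing and $a_{Z_\ell}=0$. Splitting the cluster thus raises its total cost by at least $a_1-O_P(1)$. This tends to infinity, since $\lambda_1\ge1/d$. Every incorrect partition into $L$ nonempty groups splits a cluster. □

We turn to the lower bound. For a finite $H\le G$, we triangulate the compact semialgebraic set $X_r$ equivariantly and regard it as a finite simplicial set.

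**Lemma 2.** *Suppose that $r(n,d)\le r$ for all $n$. Then for every finite $H\le G$ and every prime $p$, there is an $H$-map $h:EH\to\hat X_r$.*

*Proof.* A density field gives an equivariant map $U\mapsto U^T\rho(\mathrm{span}\,U)U$ from the Stiefel manifold to $X_r$. That manifold is $(n-d-1)$-connected. Hence every finite skeleton of the bar construction $EH$ maps equivariantly to $X_r$. Since $\hat X_r$ is a Kan complex and $H$ acts freely on $EH$, every skeleton has a simplicial $H$-map to $\hat X_r$.

The cosimplicial resolution defining $\hat X_r$ is finite in each bidegree, so $\hat X_r$ is a simplicial profinite set. The sets of $H$-maps from the skeleta are thus nonempty compact Hausdorff spaces. Their inverse limit is nonempty. □

Fix $m=2k+1$ with $k\ge1$, and the ground set $\{0,\dots,2k\}$. A *forest* is a family $T$ of nonempty subsets with three properties:

- any two members are nested or disjoint;
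- all singletons are members;
- every other member is the union of two disjoint members of equal size.

The maximal members are its *roots*. Let $\mathcal T$ be the poset of forests under inclusion, $T_\circ$ its least element, and $\mathcal T^+=\mathcal T\setminus\{T_\circ\}$.

Let $A(T)\subseteq\bigwedge^*\mathbb Q^m$ be spanned by $1$ and the products of indicator vectors of roots whose total size is at most $k$. Contraction with the coordinate sum is a differential $\partial$ on $A(T)$. If $T\le T'$, then $A(T')\subseteq A(T)$. For a nonempty set $F$, write $b_F=\mathbf 1_F/|F|$.

**Lemma 3.** *There is no assignment $\phi(T_0<\dots<T_j)\in A(T_0)\cap\bigwedge^{j+1}\mathbb Q^m$ on the chains of $\mathcal T$ such that $\partial\phi(T)=1$ on vertices and $\partial\phi=\phi\partial$ on longer chains.*

*Proof.* Suppose that $\phi$ exists. By averaging, we may take it to be $\Sigma_m$-equivariant.

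*An acyclic complex.* Let $\Phi_e$ consist of the equivariant assignments $\chi(T_0<\dots<T_j)\in A(T_0)\cap\bigwedge^{j+e}\mathbb Q^m$ on the nonempty chains of $\mathcal T^+$. Set $D\chi=\partial\chi+(-1)^e\chi\partial$. We claim that $(\Phi,D)$ is acyclic.

Filter it by the number of roots of $T_0$. Up to degree shifts, the graded pieces are sums of complexes

$$\mathrm{Hom}_{\mathrm{Stab}(T)}\big(\tilde C_*(\mathcal T_{>T}),A(T)\big),\qquad T\ne T_\circ .$$

It suffices to show that $\tilde H_*(\mathcal T_{>T};\mathbb Q)$ and $H_*(A(T))$ have no common irreducible constituent. Let $T$ have $n_c$ roots of size $2^c$. Note that $n_0$ is odd.

Send each $T'>T$ to the forest consisting of $T$ and those members of $T'$ that are unions of two roots of $T$. This is an equivariant, order-preserving retraction lying below the identity. Hence $\mathcal T_{>T}$ has the homology of the join of the matching complexes on $n_0,n_1,\dots$ points.

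Next let $b$ be the barycenter of the singleton roots. The span of the root indicators is $\mathbb Qb\oplus U$, where

$$U=\ker\partial\cong\mathrm{std}_{n_0}\oplus\bigoplus_{c\ge1}\mathbb Q^{n_c}.$$

The summand with index $c\ge1$ is spanned by the vectors $\mathbf 1_B-2^cb$, for roots $B$ of size $2^c$. Give the summand with index $c\ge0$ weight $2^c$. Then $A(T)=(\bigwedge U)_{\le k}\oplus b\wedge(\bigwedge U)_{\le k-1}$, where subscripts bound the weight. Its homology is the part of $\bigwedge U$ of weight exactly $k$:

$$\bigoplus_{\sum_c2^ci_c=k}\ {\textstyle\bigwedge}^{i_0}\mathrm{std}_{n_0}\otimes\bigotimes_{c\ge1}{\textstyle\bigwedge}^{i_c}\mathbb Q^{n_c}.$$

The stabilizer acts on both homologies through $\prod_c\Sigma_{n_c}$. By (F2), a common constituent requires $n_0-2i_0=1$, and $n_c-2i_c=\pm1$ whenever $c\ge1$ and $n_c>0$. Therefore

$$1=m-2k=1+\sum_{c\ge1,\ n_c>0}\pm2^c .$$

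The sum is nonempty, and distinct powers of two cannot cancel. This proves the claim.

*A second solution on $\mathcal T^+$.* Let $F(T)$ be the set of singleton roots, and put

$$\psi(T_0<\dots<T_j)=b_{F(T_0)}\wedge\dots\wedge b_{F(T_j)}.$$

On $\mathcal T^+$, these nested sets have sizes in $\{1,3,\dots,2k-1\}$. A nonzero product therefore has at most $k$ factors and lies in $A(T_0)$. So $\psi$ satisfies the same equations as $\phi$ on $\mathcal T^+$. By the claim, $\phi-\psi=D\chi$ for some $\chi\in\Phi_2$.

Let $\zeta$ be any reduced $(k-1)$-cycle of $\mathcal T^+$. Both $\chi(\zeta)$ and the value of $\phi$ on the cone $T_\circ*\zeta$ lie in $A(T_\circ)\cap\bigwedge^{k+1}\mathbb Q^m=0$. It follows that $\psi(\zeta)=\phi(\zeta)=0$.

*A cycle with $\psi(\zeta)\ne0$.* Sum over the permutations $\pi$ of $\{0,\dots,k\}$ to form the chain of matchings

$$\sum_\pi\mathrm{sgn}(\pi)\,\big[\{k+1,\pi(1)\},\dots,\{2k,\pi(k)\}\big].$$

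It is a reduced cycle, because exchanging $\pi(i)$ and $\pi(0)$ cancels the $i$-th face. Its barycentric subdivision is a cycle $\zeta$ in $\mathcal T^+$. Subtracting consecutive factors shows that $\mathbf 1\wedge\psi(\zeta)$ is a nonzero multiple of

$$\sum_\pi\mathrm{sgn}(\pi)\ \mathbf 1\wedge(e_{k+1}+e_{\pi(1)})\wedge\dots\wedge(e_{2k}+e_{\pi(k)}).$$

The coefficient of $e_0\wedge\dots\wedge e_k$ is $(k+1)!$, a contradiction. □

**Lemma 4.** *If $r(n,d)\le r$ for all $n$, then $r\ge r(d)$.*

*Proof.* Suppose that $d=tm$ and that $Q\le O(t)$ is a nontrivial finite $p$-group acting irreducibly. Apply Lemma 2 to $H=Q\wr\Sigma_m$. A symmetric matrix fixed by $Q^m$ is block diagonal with $m$ scalar blocks. Thus $X_r^{Q^m}$ is the complex on $m$ vertices whose faces have at most $\lfloor r/t\rfloor$ vertices.

By (F1) this complex is nonempty. Moreover, $h$ determines a component of it that is invariant under $\Sigma_m$.

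*Odd primes.* Let $d$ be even and $q=p^a>1$. Take $t=2q$, with $Q$ the Heisenberg group acting on $\mathbb C^q$. This action is irreducible over $\mathbb R$, because its complex character is irreducible and not real. If $r<\min(d,4q)$, the complex is either empty or consists of $m\ge2$ points permuted transitively. Both are impossible.

*The prime two.* Take $t=2^v$ and $m=2k+1$. Let $Q$ be a Sylow $2$-subgroup of the signed permutation matrices of size $t$. It contains all sign changes and is transitive on coordinates, so it is irreducible. Suppose that $r<(d+t)/2=t(k+1)$. Increasing $r$, we may assume $\lfloor r/t\rfloor=k$. Nonemptiness gives $k\ge1$.

For a forest $T$, the permutations preserving $T$ and each of its roots form a $2$-group whose orbits are the roots. Let $P_T$ be its preimage in $H$. These groups increase with $T$. The space $X_r^{P_T}$ is the realization of the nerve $K_T$ of the poset of nonempty unions of roots of size at most $k$.

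For a decreasing family of Kan complexes $(Y_T)$, call a map from the nerve of $\mathcal T$ to $Y_{T_\circ}$ *carried* if it sends each chain $T_0<\dots<T_j$ into $Y_{T_0}$. Such maps are the points of the homotopy limit. Their existence is therefore invariant under objectwise weak equivalences [18, XI.5.6].

The constant map at $h$ is carried by the family $\mathrm{Map}_{P_T}(EH,\hat X_r)$. By (F1), there is a map carried by $(\hat K_T)$.

Let $\mathrm{Aff}_s(K_T)$ be the simplicial set of formal $\mathbb Z/2^s$-combinations of simplices with coefficient sum one. It is isomorphic to a simplicial abelian group whose homotopy groups are finite $2$-groups, so it is $2$-complete. The natural maps

$$\hat K_T\to\widehat{\mathrm{Aff}_s(K_T)}\xleftarrow{\ \simeq\ }\mathrm{Aff}_s(K_T)$$

thus give a carried, augmentation-preserving map of normalized chain complexes over $\mathbb Z/2^s$.

The conditions on such a chain map form a finite system of integer linear equations. It is solvable modulo every $2^s$, hence over $\mathbb Q$. Compose a rational solution with the chain map $(F_0\subset\dots\subset F_j)\mapsto b_{F_0}\wedge\dots\wedge b_{F_j}$, which sends chains of $K_T$ into $A(T)$. This contradicts Lemma 3. □

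The construction rests on the next lemma, which says that long radical chains have large bases.

**Lemma 5.** *Let $\Gamma$ be a product of symmetric groups acting on disjoint sets, and let $1=R_0<\dots<R_k$ be a radical chain. Then $k\le\sum_O\log_p|O|$, where $O$ ranges over the orbits of $R_k$. Every base of $R_k$ has at least $\log_p|O|$ points in each orbit $O$.*

*Proof.* Consider pairs $(H,Q)$, where $H$ permutes a set $O$, $Q$ is a transitive normal $p$-subgroup, and $H/Q\cong\prod_iGL_{e_i}(\mathbb F_p)$. The *height* of the pair is $\log_p|O|-\sum_i(e_i-1)$. Call the pair *good* if its height is nonnegative and every base of a Sylow $p$-subgroup of $H$ has at least $\log_p|O|$ points.

Two operations preserve goodness and raise the height by at least one.

(a) Replace $(H,Q)$ by $(N_H(R),R)$, where $R>Q$ is radical. By the Borel–Tits theorem, $N_H(R)/Q$ is a proper parabolic subgroup with unipotent radical $R/Q$. It contains a Sylow subgroup, and its Levi quotient has a smaller value of $\sum_i(e_i-1)$.

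(b) For $E=\mathbb F_p^c$ with $c\ge1$, pass to the set $O\times E$ and the groups $Q'=Q\wr E$ and $H'=Q'\cdot(\mathrm{diag}\,H\times GL(E))$. The height rises by one.

We check the base condition in (b). If $|O|=1$, the Sylow subgroup consists of the unitriangular affine maps of $E$. The case $c=1$ is immediate. For $c\ge2$, take any $c-1$ points, one of them $x_0$. Some nonzero linear form $f$ vanishes on their differences and on the first basis vector $e_1$. The map $x\mapsto x+f(x-x_0)e_1$ fixes them all.

If $|O|>1$, a base $U$ meets each of the $p^c$ copies of $O$. Applying an element of $Q^E$, we may assume that it contains the same point in every copy. Its projection to $O$ is a base for a Sylow subgroup of $H$. Hence $|U|\ge\log_p|O|+p^c-1\ge\log_p|O\times E|$.

We now claim the following. If $(H,Q)$ is good and $R$ is radical in $H\wr\Sigma_m$, then

$$R=\prod_jQ_j^{m_j},\qquad N(R)=\prod_jH_j\wr\Sigma_{m_j},\tag{2}$$

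where each $(H_j,Q_j)$ arises from $(H,Q)$ by a possibly empty sequence of the two operations.

A radical subgroup contains every $p$-subgroup normalized by its normalizer. Consequently, radical subgroups of direct products are products of radical subgroups, and they meet normal subgroups in radical subgroups. Also, $R$ contains $Q^m$ and equals the product of its restrictions to its orbits. Grouping conjugate restrictions reduces the claim to transitive $R$, which we treat by induction on $m$.

By transitivity, after conjugation $R\cap H^m=R_*^m$ with $R_*$ radical in $H$. Then $N(R)\le N_H(R_*)\wr\Sigma_m$. Applying (a) if necessary, we may assume $R_*=Q$. This settles $m=1$.

For $m>1$, the group $R/Q^m$ acts faithfully and transitively on the $m$ blocks. Its central elements of order dividing $p$ form a nontrivial group $E$ that acts freely on the blocks. Hence $E$ is conjugate in $(H/Q)\wr\Sigma_m$ to a subgroup of $\Sigma_m$. On one orbit of $E$, its normalizer is $\mathrm{diag}(H/Q)\times(E\rtimes GL(E))$. Since $N(R)$ normalizes $E$, we obtain $N(R)\le H'\wr\Sigma_{m/|E|}$, with $H'$ from (b). The subgroup $R$ is radical there, with the same normalizer. Induction proves the claim.

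Start from the trivial pairs on single points. By the claim, every $(\Gamma_i,R_i)$ has the form (2) with good pairs. The sum of the heights over the factors $j$ starts at zero and rises at every step. This gives the bound on $k$.

Finally, $R_k$ is Sylow in $\Gamma_k$, so each $Q_j$ is Sylow in $H_j$. A base of the direct product $R_k$ contains a base of each factor. □

From now on assume $r=r(d)<d$, since otherwise the upper bound is trivial. Put $X=X_r$.

The space $X$ is simply connected. Indeed, the formula in Lemma 1 retracts the set of symmetric matrices with $\lambda_1>\lambda_{r+1}$ onto $X$. The complement of that set has codimension $(r+1)(r+2)/2-1\ge3$.

Let $\mathbb T\le G$ be a maximal torus. Let $x_0\in X^{\mathbb T}$ be the projection onto its fixed line if $d$ is odd, and the normalized projection onto an invariant plane if $d$ is even. In the even case $X^{\mathbb T}$ is connected, because $r\ge4$.

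**Lemma 6.** *For each prime $p$, the fibrewise $p$-completion of $EG\times_GX\to BG$ has a section whose restriction to $B\mathbb T$ is homotopic to the constant section $x_0$.*

*Proof.* *Parameters.* If $p$ and $d$ are both odd, put $t=w=1$. Otherwise put $t=2^v$ for $p=2$, and $t=2p^a$ for odd $p$, where $p^a$ exactly divides $d$. In these two cases set $w=t\max\{2,\lfloor d/(pt)\rfloor+1\}$. Then

$$w\ge2t,\qquad w>d/p,\qquad w\le r.\tag{3}$$

For the last inequality, $p=2$ gives $w=(d+t)/2$. For odd $p$, either $w=2t\le4q\le r$, or $d/t\ge6$ and $w\le d/3+t\le d/2$.

*A diagram of fixed points.* For $p$-stubborn $P$, call an irreducible summand *small* if its dimension is at most $t$. Let $Y(P)\subseteq X^P$ consist of the fixed matrices of rank at most $w$ supported on the small summands. This is a contravariant functor on $\mathcal R_p$.

By (F4), $Y(P)$ is the simplicial complex on the small summands whose faces have total dimension, or *weight*, at most $w$. If $p$ and $d$ are odd, it is a point. Otherwise it is nonempty because $pt\nmid d$, and connected because $w\ge2t$. We show that $\mathrm{holim}_{\mathcal R_p}\hat Y$ is nonempty. Only the second case needs proof.

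*The obstruction groups.* Filter the loop groupoid [20] of $Y(P)$ by its mod $p$ lower central series [18, Chapter IV], [19]. This gives a natural tower of principal fibrations that starts at a contractible space and has limit $\hat Y(P)$. For $i\ge1$, the $i$-th homotopy group of its $s$-th fibre is

$$M(P)=\pi_{i-1}\mathrm{Lie}_s(C).$$

Here $\mathrm{Lie}_s$ is the degree $s$ part of the free restricted Lie algebra, and $C$ is a simplicial $\mathbb F_p$-module with $\pi_jC=\tilde H_{j+1}(Y(P);\mathbb F_p)$. The obstructions to lifting a point of the homotopy limit up the tower lie in $\lim^{i+1}M$.

The normalizer acts on the small summands through a product $\Gamma$ of symmetric groups, which permute conjugate factors of $P$. By (F3), it suffices to prove $\Lambda^{i+1}(\Gamma;M(P))=0$.

*The shape of $M(P)$.* The least vertex weight divides $w$ and all other vertex weights. So the subcomplex $Y_{<w}$ of faces of weight below $w$ lies in the star of a lightest vertex. Consequently $\tilde H_*(Y(P))$ embeds equivariantly in $H_*(Y(P),Y_{<w})$. The latter has a basis indexed by the faces $F$ of weight exactly $w$, in degrees $|F|-1$.

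The finite group $\pi_{i-1}\mathrm{Lie}_s(C)$ is a functor of the graded vector space $\pi_*C$ [21]. Such functors preserve injections, since injections of vector spaces split. Decomposing into cross effects gives an equivariant embedding

$$M(P)\hookrightarrow\bigoplus_{\mathcal F}M_{\mathcal F},$$

where $\mathcal F=\{F_1,\dots,F_\ell\}$ ranges over the nonempty sets of faces of weight $w$. A permutation fixing $\bigcup_jF_j$ pointwise acts trivially on $M_{\mathcal F}$.

A cross effect vanishes when any argument is zero. The argument belonging to $F_j$ can be taken to vanish in simplicial degrees below $|F_j|-2$. By the Eilenberg–Zilber theorem, $M_{\mathcal F}\ne0$ therefore requires

$$i-1\ge\sum_{j=1}^\ell(|F_j|-2).\tag{4}$$

*Vanishing.* Suppose that $\Lambda^{i+1}(\Gamma;M(P))\ne0$. By (F5), there is a radical chain of length $i+1$, with last group $R$, such that $\sum_{x\in R}x$ acts nontrivially on $M(P)$. This element kills every vector fixed by a nontrivial subgroup of $R$. Hence $\bigcup_jF_j$ is a base of $R$ for some $\mathcal F$ satisfying (4).

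By Lemma 5, we can choose $B\subseteq\bigcup_jF_j$ with exactly $\log_p|O|$ points in each orbit $O$, and then $|B|\ge i+1$. Since $\log_p|O|\le|O|/p$, the weight of $B$ is at most $d/p<w$.

Delete one copy of $B$ from the disjoint union of the $F_j$. By (3), the remaining weight exceeds $(\ell-1)w\ge2(\ell-1)t$. Each vertex weighs at most $t$, so more than $2(\ell-1)$ vertices remain. With (4), this gives

$$i+1\le|B|<\sum_j|F_j|-2(\ell-1)\le i+1,$$

a contradiction. All obstruction groups therefore vanish.

*The section.* Complete the compatible maps $EG/P\times Y(P)\to EG\times_GX$ fibrewise. A point of $\mathrm{holim}\,\hat Y$ then lifts $\mathrm{hocolim}\,EG/P\to BG$ to the completed bundle.

This last map is a homology equivalence for all local systems of $\mathbb F_p$-modules on $BG$. For $p=2$, this follows from (F3) because $\pi_1BG=\mathbb Z/2$ acts nilpotently. For odd $p$, pass to double covers and apply (F3) to $SO(d)$, which has the same $p$-stubborn subgroups. The fibre $\hat X$ is simply connected and $p$-complete, so the lift comes from a section over $BG$.

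A maximal $p$-toral subgroup $P\supseteq\mathbb T$ is $p$-stubborn. Over $BP$, the section is constant at a point of the connected space $\hat Y(P)$. For odd $d$ we have $Y(P)=\{x_0\}$. For even $d$, $Y(P)$ lies in the connected space $X^{\mathbb T}$. This proves the assertion about $B\mathbb T$. □

**Lemma 7.** *For every $n\ge d$, there is a density field of rank at most $r$.*

*Proof.* Replace $X$, fibrewise, by a Postnikov truncation $X'$ above $\dim\mathrm{Gr}(n,d)$. It suffices to find a section with fibre $X'$. Since $X'$ is simply connected and of finite type, the arithmetic square [22] expresses it as the homotopy pullback of

$$\prod_p\hat X'_p\ \longrightarrow\ \Big(\prod_p\hat X'_p\Big)_{\mathbb Q}\ \longleftarrow\ X'_{\mathbb Q}.$$

The spaces of sections over $BG$ form a homotopy pullback as well.

Consider either of the two rational bundles, and let $W=N(\mathbb T)/\mathbb T$. The space $G/N(\mathbb T)$ is rationally acyclic. Hence the sections over $BG$ are the homotopy fixed points of $W$ on the sections over $B\mathbb T$. Each component of the latter space is rational and nilpotent, with finitely many nonzero homotopy groups. Since $W$ is finite, obstruction theory shows that each invariant component has a nonempty, connected space of homotopy fixed points. Thus classes of sections over $BG$ correspond bijectively to $W$-invariant classes over $B\mathbb T$.

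The class of $x_0$ is $W$-invariant, so it gives a section with fibre $X'_{\mathbb Q}$. Lemma 6 gives a section with fibre $\prod_p\hat X'_p$. Their images in the middle bundle both restrict to the class of $x_0$, so they are homotopic. The homotopy pullback is therefore nonempty. □

Lemma 7 gives $r(n,d)\le r(d)$. Lemma 4 shows that the eventual value of $r(n,d)$ is at least $r(d)$. This proves Theorem 1.

By Theorem 2 and Lemma 1, each of the first two statements in Corollary 1 is equivalent to $r(d)=d$. By (1), so is the third.

## VI. Conclusion

We determined the best worst-case self-expression attainable when each device independently uploads one vector near its local subspace, in the limit of vanishing noise and for large ambient dimension. Uniform sampling is always within a factor of two of this optimum. Whether it can be improved at all depends on the factorization of $d$. For $d=5$, the dimension used in the synthetic experiments of [1], four devices per subspace can replace six.

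Two questions remain open: an effective bound on $n_0(d)$, and an optimal field that a device can evaluate efficiently.
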